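# The Exact Limits of Progressive Norm Rescaling under Mini-Batch Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive Rescaling Gradient Descent (PRGD), due to Wang, Min and Wu, maximizes the margin of a linear classifier exponentially fast when it is given full gradients. We determine how much of this acceleration survives with independent mini-batches of size $b<n$. Consider radii and step sizes fixed in advance, with the step sizes bounded away from zero. For almost every separable dataset with at least two support vectors, the smallest expected margin gap attainable in $T$ steps is

$$\exp\Big(-(1+o(1))\sqrt{\beta\,T\log T}\Big),\qquad \beta=\log\frac{n}{n-b}.$$

The lower bound allows tuning to the dataset and arbitrarily large steps. The matching schedule depends only on $T$, $n$ and $b$. We also find the optimal high-probability rate, again with its leading constant. Without knowledge of the horizon, the best expected rate falls to $1/t$ up to logarithms, and geometrically growing radii converge to a wrong direction with probability one. All of this holds even if each step omits just one random example. Under the assumptions of Wang, Min and Wu, reshuffling restores the exponential rate at batch size one.

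## 1 Introduction

On linearly separable data, gradient descent (GD) with the exponential loss converges in direction to the max-margin classifier, at rate $O(1/\log t)$ (Soudry et al., 2018). Normalized gradient descent (NGD) improves the margin rate to $O(1/t)$ (Ji and Telgarsky, 2021), and momentum improves it to $\tilde O(1/t^2)$ (Ji et al., 2021).

Wang, Min and Wu (2024), cited below as WMW, went much further. Their Theorem 6.1 states that for non-degenerate data there is a schedule of geometrically growing radii under which rescaled NGD has error $e^{-\Omega(t)}$. That theorem concerns full gradients. Their deep-network experiment uses mini-batches and a schedule fixed in advance, and they propose larger models as the next application. How far does the theorem extend in this direction?

One might expect it to extend unchanged. The noise in the direction is inversely proportional to the radius, so it decays exponentially too. Moreover, stochastic subgradient methods converge almost linearly on sharp objectives (Xu et al., 2017; Davis et al., 2019). We show that the theorem does not extend, and we compute what replaces it.

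**Our Contributions.**

- We identify the obstruction. A noisy step leaves some support vector under-weighted, and only that example can repair the deficit. If it goes unsampled while the radius grows, the error becomes permanent (Theorem 5.1).
- We obtain the optimal rates for a known horizon, in expectation and with high probability (Theorems 6.1 and 6.2). The bounds hold dataset by dataset. Their leading constants depend only on the sampling fraction $b/n$, and not on the margin, the dimension or the geometry of the data.
- We show that horizon-free schedules lose essentially all of the acceleration. Every schedule of the form in WMW's theorem fails almost surely (Theorem 6.4).
- We delimit the obstruction. For linearly independent data, momentum and averaging do not remove it (Proposition 6.5). Reshuffling, or one bit of feedback per step, does (Proposition 6.6).

**Table 1.** Margin gap and directional error of PRGD. The first and last rows assume that the support vectors span the data.

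| Setting | Error | Source |
|---|---|---|
| Full batch | $e^{-\Omega(t)}$ | WMW |
| I.i.d. batches, best schedule, small fixed failure probability | $\exp\big(-(1+o(1))\beta T\frac{\log\log T}{\log T}\big)$ | Thm 6.2 |
| I.i.d. batches, best schedule, expectation | $\exp\big(-(1+o(1))\sqrt{\beta T\log T}\big)$ | Thm 6.1 |
| I.i.d. batches, horizon-free, expectation | never summable; $O(\log^3t/t)$ is attained | Thm 6.4 |
| I.i.d. batches, geometric radii | positive limit almost surely | Thm 6.4 |
| Reshuffled batches, slow geometric radii | $e^{-\Omega(t)}$ | Prop 6.6 |

## 2 Related Work

**Margin Maximization with Stochastic Gradients.** Nacson et al. (2019) proved logarithmic directional convergence for SGD with a fixed step size. Li et al. (2026) obtained polynomial rates for mini-batch steepest descent and gave examples where small batches fail. Neither work considers rescaling. WMW prove lower bounds for full-batch GD and NGD, but none that constrains the choice of radii. We know of no earlier lower bound that does.

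**Step Decay on Sharp Objectives.** Growing the radius shrinks the effective step, so PRGD is related to the geometric step rules of Goffin (1977) and Shor (1985). Stochastic versions were analyzed by Xu et al. (2017), Davis et al. (2019) and Law et al. (2022). With $K=\log(1/\varepsilon)$ and $M=\log(K/\delta)$, Davis et al. reach accuracy $\varepsilon$ with probability $1-\delta$ using $O(KM)$ samples. These are upper bounds for general sharp problems, and we borrow their staged design. For PRGD we show that the exact cost is $(1+o(1))KM/(\beta\log M)$. The saving of $\log M$ comes from the exponential loss, under which a batch that misses the worst examples barely moves the iterate.

**Lower Bounds for Step-Size Schedules.** It is classical that summable step sizes can prevent SGD from converging; see Jentzen and von Wurstemberger (2018) for quadratics. Theorem 6.4(ii) is an analogue in a problem where summable steps succeed without noise. Jain et al. (2019) and Ge et al. (2019) separate fixed-horizon from anytime schedules for strongly convex problems, within polynomial rates. Here the separation is between polynomial and stretched-exponential rates.

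## 3 Preliminaries

**Notation.** Norms are Euclidean and logarithms are natural. Constants $c,C>0$ and $o(1)$ terms may depend on the dataset, the initial direction, $b$, and the number $\eta_{\min}$ introduced below. In the lower bounds they are uniform over schedules.

**Problem Setup.** Given examples $(x_i,y_i)$, $i\in[n]$, put $z_i=y_ix_i$ and assume $\|z_i\|\le1$. For $B\subseteq[n]$, let

$$\mathcal L_B(w)=\frac1{|B|}\sum_{i\in B}e^{-\langle w,z_i\rangle},\qquad \mathcal L=\mathcal L_{[n]}.$$

**Assumption 3.1 (linear separability).** $\gamma:=\max_{\|u\|=1}\min_i\langle u,z_i\rangle>0$.

Let $w^\star$ be the maximizer and $I=\{i:\langle w^\star,z_i\rangle=\gamma\}$ the set of support vectors. For a unit vector $u$, the directional error and the margin gap are

$$D(u)=\|u-w^\star\|,\qquad G(u)=\gamma-\min_i\langle u,z_i\rangle\le D(u).$$

We prove lower bounds for $G$ and upper bounds for $D$, so our rates apply to both.

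**Assumption 3.2 (generic support).** $|I|\ge2$, the vectors $\{z_i\}_{i\in I}$ are linearly independent, and $w^\star=\sum_{i\in I}\alpha_iz_i$ with all $\alpha_i>0$.

Independence and positivity hold for almost every separable dataset (Soudry et al., 2018, Appendix B). The condition $|I|\ge2$ excludes the case where $w^\star$ is the direction of a single support vector. Both assumptions are in force throughout.

We say that the support vectors *span* if their span contains every $z_i$. WMW require this in their Assumption 5.4. We use it only where stated.

## 4 Motivations and the Algorithm

Fix $1\le b<n$ and a unit vector $u_0\ne w^\star$ in the cone generated by the $z_i$, such as the direction after a warm-up.

> **Algorithm 1 (mini-batch PRGD).** For $t=0,1,2,\dots$:
> 1. Rescale: $w_t=R_tu_t$.
> 2. Draw a uniformly random $b$-subset $B_t\subset[n]$, independently of the past.
> 3. Let $u_{t+1}$ be the unit vector in the direction of $w_t-\eta_t\nabla\mathcal L_{B_t}(w_t)/\mathcal L(w_t)$.

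This is WMW's algorithm with the normalized gradient replaced by its unbiased estimate. As in their proof, we rescale before each gradient step. Repeating a radius gives their longer cycles whenever the iterates separate the data. Dividing by $\mathcal L$ idealizes the loss-based step size of Lyu and Li (2020), which WMW use in their experiment.

**Definition 4.1.** Fix $\eta_{\min}>0$. A *schedule* is a deterministic sequence $(R_t,\eta_t)$ with $R_t>0$ and $\eta_t\ge\eta_{\min}$.

A schedule may depend on the dataset, on $w^\star$ and on the horizon. It need not be monotone or bounded. It may not depend on the batches drawn. WMW's theorem asserts the existence of a schedule in this sense, since a full-batch run is deterministic.

Write $D_t=D(u_t)$ and $G_t=G(u_t)$, and let $\mathcal F_t$ be generated by $B_0,\dots,B_{t-1}$. Put

$$q=1-\frac bn,\qquad\beta=\log\frac1q,\qquad\kappa_t=\frac{n\eta_t}{b},\qquad\theta_t=\frac{\kappa_t}{R_t}.$$

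With the weights $p_{t,i}=e^{-\langle w_t,z_i\rangle}/\sum_je^{-\langle w_t,z_j\rangle}$, the update is

$$u_{t+1}=\frac{u_t+\theta_th_t}{\|u_t+\theta_th_t\|},\qquad h_t=\sum_{i\in B_t}p_{t,i}z_i. \tag{1}$$

We call $\theta_t$ the *relative step* and $P_t=\sum_{i\in B_t}p_{t,i}$ the *mass* of the batch.

**Dataset 1.** Let $z_{1,2}=(\gamma,\pm\sqrt{1-\gamma^2})$ with $0<\gamma<1$, and let $b=1$.

*The Cost of a Missing Example.* The following heuristic explains the rate. An iterate $c_1z_1+c_2z_2$ is optimal exactly when $c_1=c_2$, and each step increases one coefficient. At radius $R$, a step can unbalance the direction by about $1/R$. Only the other example can restore the balance, and it is absent from the next $m$ batches with probability $e^{-\beta m}$. If the radius grows by much more than a factor $m$ during that time, the later steps are too short to repair the error.

*The Best Affordable Growth.* Suppose we want expected error $e^{-K}$. At radius $e^\ell$ we can afford this risk only if $\beta m\gtrsim K-\ell$. Each such window increases $\ell$ by about $\log m\approx\log K$. Reaching $\ell=K$ therefore takes about $K^2/(2\beta\log K)$ steps. On Dataset 1 this predicts the error $2^{-(1+o(1))\sqrt{T\log_2T}}$, which Theorem 6.1 confirms.

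## 5 Missing-Example Analysis

The mechanism above operates on every dataset satisfying our assumptions. For a horizon $T\le\infty$, let

$$S_t=\sum_{t\le s<T}\theta_s.$$

By (1), the direction moves by at most $2S_t$ after time $t$.

**Theorem 5.1 (Missing-Example Analysis, Main Result).** There are constants $s_0,c_*\in(0,1/2]$ with the following property. Take any schedule and any window $[t,t+m)$ with $t+m\le T$ and $S_t\le s_0$. Let $\bar\theta$ be the largest relative step in the window, and suppose $S_{t+m}\le2c_*\bar\theta$. Then there is an event $A\in\mathcal F_{t+m}$ such that

$$\mathbb P(A\mid\mathcal F_t)\ge q^m/n,$$

and on $A$ we have $G_\tau\ge2c_*\bar\theta$ for all integers $\tau\in[t+m,T]$.

The proof is in Appendix A. We mostly use the following special case.

**Definition 5.2.** The window $[t,t+m)$ is *steep* if $S_{t+m}\le c_*S_t/m$.

A steep window carries at least half of $S_t$, so $\bar\theta\ge S_t/(2m)$. If also $S_t\le s_0$, Theorem 5.1 applies and gives

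$$G_\tau\ge c_*S_t/m\quad\text{on }A. \tag{2}$$

## 6 Convergence Analysis

### 6.1 Optimal Rates for a Known Horizon

**Theorem 6.1 (Expected Error, Main Result).** As $T\to\infty$,

$$\inf_{\text{schedules}}\mathbb E[G_T]=\exp\Big(-(1+o(1))\sqrt{\beta T\log T}\Big),$$

and the same holds for $D_T$. The rate is attained by a schedule with one step size and nondecreasing radii that depends only on $(T,n,b)$. If the support vectors span, that step size can be any fixed $\eta\ge\eta_{\min}$.

Let $T^\star(\varepsilon,\delta)$ be the least $T$ for which some schedule has $\mathbb P(G_T>\varepsilon)\le\delta$.

**Theorem 6.2 (High Probability, Main Result).** Put $K=\log(1/\varepsilon)$ and $M=\log(K/\delta)$. As $\varepsilon\to0$, uniformly over $\varepsilon\le\delta\le1/(2n^2)$,

$$T^\star(\varepsilon,\delta)=(1+o(1))\frac{KM}{\beta\log M}.$$

The same holds with $D_T$ in place of $G_T$. The upper bound is attained by a schedule that depends only on $(\varepsilon,\delta,n,b)$.

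For fixed $\delta$, the best error is thus $\exp(-(1+o(1))\beta T\log\log T/\log T)$, which is still not exponential. The proofs are in Appendices B.1 and B.2, and run as follows.

- For the lower bounds, $S_t$ must start at a constant and fall to zero. Either it falls slowly, which takes time, or it has short steep windows, each of which risks a permanent error.
- For the upper bounds, we hold the radius fixed for a cycle of about $m$ steps and then multiply it by $m^{1-o(1)}$. The resulting displacement is repaired as soon as the currently worst example has been sampled in a vanishing fraction of the cycle's steps. A cycle therefore fails with probability $q^{(1-o(1))m}$, as in the lower bound.

**Remark 6.3.** The theorems cover $b=n-1$, where $\beta=\log n$. When $b/n$ is small, $\beta T$ is close to the number of epochs $E=bT/n$. The optimal expected error is then roughly $\exp(-\sqrt{E\log E})$, whatever the batch size.

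### 6.2 Inefficiency of Horizon-Free Schedules

WMW's guarantee holds at all times along a single run. With sampling, such a guarantee is hardly better than the $1/t$ rate of NGD.

**Theorem 6.4 (Horizon-Free Schedules, Main Result).** Consider any infinite schedule.

- (i) If $\sum_t\theta_t=\infty$, then $\sum_tG_t=\infty$ almost surely.
- (ii) If $\sum_t\theta_t<\infty$, then $u_t$ converges, and its limit differs from $w^\star$ with positive probability.
- (iii) If $\theta_t=O(e^{-at})$ for some $a>0$, the limit differs from $w^\star$ almost surely.

In particular, $\sum_t\mathbb E[G_t]=\infty$ for every schedule. Conversely, one data-independent schedule has $\mathbb E[D_t]=O(\log^3t/t)$.

Part (iii) covers every schedule with a constant step size, $R_k=e^{\Theta(k)}$ and rescaling times $T_k=\Theta(k)$. This is the family in WMW's theorem. The proof is in Appendix B.3.

### 6.3 Momentum, Reshuffling and Feedback

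**Proposition 6.5 (Momentum does not help).** Suppose $z_1,\dots,z_n$ are linearly independent. Consider any method that outputs the direction of

$$-\sum_{t<T}c_t\,\frac{\nabla\mathcal L_{B_t}(\tilde w_t)}{\mathcal L(\tilde w_t)},$$

where the $c_t\ge0$ are deterministic and not all zero, and the $\tilde w_t$ are arbitrary $\mathcal F_t$-measurable points. Its directional error obeys the lower bounds of Theorems 6.1 and 6.2.

This class includes heavy-ball and Nesterov momentum and iterate averaging, started at zero with prescribed nonnegative coefficients. The query points may even be chosen with knowledge of $w^\star$.

**Proposition 6.6 (Reshuffling and feedback do help).** Suppose the support vectors span, and fix a step size $\eta$. There are a cycle length $m$ and an initial radius such that doubling the radius every $m$ steps has the following guarantees.

- (i) If each epoch partitions $[n]$ into batches of size $b$, in any order, then $D_t\le Ce^{-ct}$.
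- (ii) Suppose the batches are i.i.d., but any batch with $\mathcal L_{B_t}(w_t)<\mathcal L(w_t)/b$ is skipped without advancing the schedule. Then $\mathbb E[D_t]\le Ce^{-ct}$, where $t$ counts all batches drawn.

Both propositions are proved in Appendix B.4.

## 7 Concluding Remark

With independent batches, the speed of progressive rescaling is governed by how long one support vector can go unsampled. This determines the optimal rates, including their leading constants. It also suggests that mini-batch implementations should reshuffle, or let the radius respond to the batches.

Our rates are asymptotic, and their lower-order terms depend on the dataset. We have not treated normalization by the batch loss, which biases the step. Nor have we treated step sizes tending to zero, except in Proposition 6.5.

---

# Appendix

## A Proofs in Section 5

Write $z_i=\gamma_iw^\star+a_i$ with $a_i\perp w^\star$. Let $\Delta=\min_{i\notin I}\gamma_i-\gamma$, with $\Delta=1$ if $I=[n]$. Assumption 3.2 gives

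$$\sum_{i\in I}\alpha_i=1/\gamma,\qquad\sum_{i\in I}\alpha_ia_i=0,\qquad a_i\ne0\ \text{ for }i\in I.$$

Every $u_t$ lies in the cone of the data, so $\langle u_t,w^\star\rangle\ge\gamma$.

For $j\in I$, let $f_j$ be the linear functional that vanishes on the orthogonal complement of the support vectors and has $f_j(z_i)=\mathbf 1\{i=j\}/\alpha_j$ for $i\in I$. Put $\phi_{jk}=f_j-f_k$. Then $\phi_{jk}(w^\star)=0$, and $\phi_{jk}(z_i)\ge0$ for every $i\in I\setminus\{k\}$.

Finally, let $i_t$ be an index with the largest weight $p_{t,i}$, with ties broken by a fixed rule. Thus $p_{t,i_t}\ge1/n$.

### A.1 Proof of Theorem 5.1

We use Lemmas A.1 and A.2 below. Take $s_0\le\min\{1/2,\Delta/32\}$.

*Step I. A distant iterate stays distant.* If $D_t>\Delta/8$, then $D_\tau\ge\Delta/16$ for all $\tau\ge t$. Hence $G_\tau\ge\gamma\Delta^2/512$, and the conclusion holds surely provided $c_*\le\gamma\Delta^2/512$. From now on assume $D_t\le\Delta/8$. Then $D_\tau\le\Delta/4$ for all $\tau\ge t$.

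*Step II. The event.* Let $s$ be a time in the window with $\theta_s=\bar\theta$. By Lemma A.2(a), with conditional probability at least $1/n$ there are $j,k\in I$ such that

$$\phi_{jk}(u_{s+1})\ge\gamma\bar\theta/(4n).$$

Choose them as functions of $u_{s+1}$. Let $A$ be the event that this happens and that $k\notin B_\tau$ for all $s<\tau<t+m$. The later batches are independent of $\mathcal F_{s+1}$, so $\mathbb P(A\mid\mathcal F_t)\ge q^m/n$.

*Step III. The deficit persists.* Work on $A$ and let $s<\tau<t+m$. The support vectors in $B_\tau$ contribute nonnegatively to $\phi_{jk}(h_\tau)$. All other examples have weight at most $C\theta_\tau$ by Lemma A.1(iii). Thus $\phi_{jk}(h_\tau)\ge-C\theta_\tau$.

Define $\bar u_{s+1}=u_{s+1}$ and $\bar u_{\tau+1}=\bar u_\tau+\|\bar u_\tau\|\theta_\tau h_\tau$. Then $\bar u_\tau$ is a positive multiple of $u_\tau$, with norm at most $e^{s_0}\le2$. For $s_0$ small enough,

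$$\phi_{jk}(\bar u_{t+m})\ge\frac{\gamma\bar\theta}{4n}-2C\sum_{s<\tau<t+m}\theta_\tau^2\ge\Big(\frac\gamma{4n}-2Cs_0\Big)\bar\theta\ge\frac{\gamma\bar\theta}{8n}.$$

Lemma A.1(ii) now gives $G_{t+m}\ge c_1\bar\theta$ for a constant $c_1>0$. For $\tau\ge t+m$,

$$G_\tau\ge c_1\bar\theta-2S_{t+m}\ge(c_1-4c_*)\bar\theta\ge2c_*\bar\theta,$$

provided $c_*\le c_1/6$. ∎

### A.2 Useful Lemmas

**Lemma A.1.**

- (i) On unit vectors, $G$ is 1-Lipschitz and $\frac\gamma2D^2\le G\le D$.
- (ii) $|\phi_{jk}(u)|\le CG(u)$ for every unit vector $u$.
- (iii) If $D_t\le\Delta/4$, then $i_t\in I$ and $p_{t,l}\le C\theta_t$ for all $l\notin I$.
- (iv) $\|u_{t+1}-u_t\|\le2\theta_tP_t$.

Part (i) is essentially in WMW.

*Proof.* The Lipschitz bound and $G\le D$ follow from $\|z_i\|\le1$. For $i\in I$, put $\mu_i=\langle u-w^\star,z_i\rangle$. Then $\mu_i\ge-G(u)$ and $\sum_{i\in I}\alpha_i\mu_i=-D(u)^2/2$. This gives $D^2/2\le G/\gamma$, proving (i).

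The same two facts give $|\mu_i|\le CG(u)$. Since $\phi_{jk}(u)=\phi_{jk}(u-w^\star)$ is a fixed linear combination of the $\mu_i$, (ii) follows.

For (iii), we have $\langle u_t,z_l-z_j\rangle\ge\Delta/2$ whenever $l\notin I$ and $j\in I$. So $i_t\in I$, and

$$p_{t,l}\le e^{-R_t\Delta/2}\le\frac2{\Delta R_t}\le\frac{2\theta_t}{\Delta\eta_{\min}}.$$

Part (iv) follows from (1) and $\|h_t\|\le P_t$. ∎

**Lemma A.2 (One noisy step).** Given $\mathcal F_t$, each of the following has probability at least $1/n$.

- (a) Provided $D_t\le\Delta/4$ and $\theta_t\le1$: some $j,k\in I$ satisfy $\phi_{jk}(u_{t+1})\ge\gamma\theta_t/(4n)$.
- (b) With no proviso: $G_{t+1}\ge c\min\{\theta_t,1\}$.

*Proof.* Drop the index $t$ from $p$ and $\theta$. Let $i=i_t$ and fix $l\ne i$. Pair each batch containing $i$ but not $l$ with the batch obtained by replacing $i$ by $l$. Each of the two families has probability $\frac{b(n-b)}{n(n-1)}\ge\frac1n$. So it suffices to prove each conclusion for one batch in every pair. Within a pair, the two values of $u_t+\theta h_t$ differ by $\theta(p_iz_i-p_lz_l)$, and both have norm at most $1+\theta$.

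(a) Here $i\in I$. Take $l\in I\setminus\{i\}$. Then

$$\phi_{il}(p_iz_i-p_lz_l)=p_i/\alpha_i+p_l/\alpha_l\ge\gamma/n.$$

So one batch in each pair has $|\phi_{il}(u_t+\theta h_t)|\ge\gamma\theta/(2n)$. Normalize, and exchange $i$ and $l$ if the sign is negative.

(b) Let $\theta_\circ=\min\{1,\Delta/16\}$. Suppose first that $\theta\le\theta_\circ$. If $D_t\le\Delta/4$, apply (a) and Lemma A.1(ii). Otherwise $D_{t+1}\ge\Delta/8$ for every batch, and Lemma A.1(i) applies.

Now suppose $\theta>\theta_\circ$. We claim that $a_i\ne0$. If not, then $i\notin I$, and

$$\langle u_t,z_i\rangle=\gamma_i\langle u_t,w^\star\rangle>\gamma\langle u_t,w^\star\rangle=\sum_{j\in I}\gamma\alpha_j\langle u_t,z_j\rangle\ge\min_{j\in I}\langle u_t,z_j\rangle,$$

contradicting the choice of $i$. Since $\sum_{j\in I}\alpha_ja_j=0$, some $l\in I$ has $\langle a_l,a_i\rangle\le0$, and necessarily $l\ne i$. Then $\|p_ia_i-p_la_l\|\ge\|a_i\|/n\ge c$. One batch in each pair therefore gives $D_{t+1}\ge c\theta/(2+2\theta)$. This is bounded below by a positive constant, and Lemma A.1(i) finishes the proof. ∎

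## B Proofs in Section 6

### B.1 Lower Bounds in Theorems 6.1 and 6.2

*Step I. The initial budget.* Let $t_0\le T$ be the first time with $S_{t_0}\le s_0$. We show that, for a constant $s_1\in(0,s_0/2]$,

$$S_{t_0}\ge s_1\quad\text{or}\quad\mathbb P(G_T\ge s_1)\ge1/n.$$

Suppose $S_{t_0}<s_1$, so that $G_T\ge G_{t_0}-2s_1$. If $t_0=0$, then $G_{t_0}=G(u_0)$ is a positive constant. Otherwise $\theta_{t_0-1}>s_0/2$, and Lemma A.2(b) gives $G_{t_0}\ge cs_0/2$ with probability at least $1/n$. A small enough $s_1$ proves the claim.

For large $K$, the second alternative is incompatible with the hypotheses of Steps II and III. So we may assume $S_{t_0}\ge s_1$. Note also that every window ending at $T$ is steep, because $S_T=0$.

*Step II. Expected error.* Suppose $\mathbb E[G_T]\le e^{-K}$ with $K$ large. Define

$$\lambda=\log\frac K{\beta c_*},\qquad m_j=\Big\lfloor\frac{K-(j+1)\lambda-\log(2n/s_1)}\beta\Big\rfloor,\qquad t_{j+1}=t_j+m_j,$$

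for as long as $m_j\ge1$. We prove by induction that $t_j<T$ and $S_{t_j}\ge s_1e^{-j\lambda}$. Both hold for $j=0$.

Let $m=\min\{m_j,T-t_j\}$, so that $c_*/m\ge e^{-\lambda}$. If $[t_j,t_j+m)$ were steep, (2) would give

$$\mathbb E[G_T]\ge\frac{e^{-\beta m}}n\cdot\frac{c_*S_{t_j}}m\ge\frac{s_1}ne^{-\beta m_j-(j+1)\lambda}\ge2e^{-K},$$

a contradiction. So the window is not steep. It therefore ends before $T$, which means $m=m_j$ and $t_{j+1}<T$. Also $S_{t_{j+1}}>e^{-\lambda}S_{t_j}$, completing the induction.

Summing the lengths gives

$$T\ge\sum_jm_j=(1-o(1))\frac{K^2}{2\beta\log K}.$$

Hence $K\le(1+o(1))\sqrt{\beta T\log T}$.

*Step III. High probability.* Suppose $\mathbb P(G_T>e^{-K})\le\delta$, with $e^{-K}\le\delta\le1/(2n^2)$. Since $M\le2K$, we may assume $T\le K^3$. Put $\sigma=2K^3e^{-K}/c_*$, which is less than $s_1$ for large $K$.

Consider a steep window starting at $t\ge t_0$ with $S_t\ge\sigma$. By (2), its event forces $G_T>e^{-K}$. Such a window cannot have length one, since $q/n>\delta$. Thus

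$$S_{t+1}>c_*S_t\quad\text{whenever }t\ge t_0\text{ and }S_t\ge\sigma. \tag{3}$$

Starting from $t_0$, let $[t_j,t_{j+1})$ be the shortest steep window beginning at $t_j$, and let $m_j\ge2$ be its length. Stop at the first index $J$ with $S_{t_J}<\sigma$.

By minimality, $S_{t_{j+1}-1}>c_*S_{t_j}/m_j$. Together with (3), this gives $\max\{S_{t_{j+1}},\sigma\}\ge c_*^2S_{t_j}/m_j$. Multiply these inequalities over $j<J$, and let $\bar m$ be the mean of the $m_j$. Concavity of the logarithm gives

$$J\log(\bar m/c_*^2)\ge\sum_{j<J}\log(m_j/c_*^2)\ge\log(s_1/\sigma)=(1-o(1))K. \tag{4}$$

The windows are disjoint, and success requires that none of their events occur. Conditioning successively,

$$1-\delta\le\prod_{j<J}(1-q^{m_j}/n)\le\exp(-Jq^{\bar m}/n),$$

where the last step uses convexity of $m\mapsto q^m$. Hence $Jq^{\bar m}\le2n\delta$. Combining this with (4),

$$\beta\bar m\ge\log\frac J{2n\delta}\ge M-\log\log(\bar m/c_*^2)-C.$$

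Since $M\ge\log K\to\infty$, we get $\bar m\ge(1-o(1))M/\beta$. The function $m/\log(m/c_*^2)$ is increasing for $m\ge2$. So (4) yields

$$T\ge J\bar m\ge(1-o(1))\frac{K\bar m}{\log(\bar m/c_*^2)}\ge(1-o(1))\frac{KM}{\beta\log M}.\qquad∎$$

### B.2 Upper Bounds in Theorems 6.1 and 6.2

Let $V=\operatorname{span}\{a_i:i\in I\}$. Write

$$\xi=\frac u{\langle u,w^\star\rangle}-w^\star=v+\zeta,\qquad v\in V,\quad\zeta\perp V.$$

Then $D(u)\le\|\xi\|\le1/\gamma$. If the support vectors span, then $\zeta=0$ along the run. A *cycle* is a sequence of steps with the same radius and step size. Its effect on $\xi$, $v$ and $\zeta$ is bounded in Lemma B.1 below.

Call step $t$ a *hit* if $i_t\in B_t$. A hit has mass at least $1/n$. Since $i_t$ is $\mathcal F_t$-measurable, the hit indicators are i.i.d. with mean $1-q$.

*Step I. The schedule.* Given large $K$ and $M\in[\log K,2K]$, set

$$H=\Big\lceil\frac M{\log^2M}\Big\rceil,\qquad\Lambda=\frac M{\log^4M},\qquad J_0=\Big\lceil\frac K{M^{1/4}}\Big\rceil+2,\qquad J=\Big\lceil\frac K{\log\Lambda}\Big\rceil.$$

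Run cycles $k=1-J_0,\dots,J$, and call those with $k\le0$ the warm-up. Cycle $k$ has relative step and length

$$\theta^{(k)}=M^{-2/3}\Lambda^{-\max\{k,0\}},\qquad m_k=\Big\lceil\frac{A_k+M/\sqrt{\log M}}\beta\Big\rceil,$$

where $A_k\in[0,M]$ is chosen later. Use the step size $\eta=K$, or any fixed $\eta\ge\eta_{\min}$ if the support vectors span. The radius of cycle $k$ is then $n\eta/(b\theta^{(k)})$. For large $K$ there are at most $K$ cycles, $m_k\le CM$, and the total length is $T\le K^3$.

Call a cycle *good* if it has at least $H$ hits. A bad cycle contains a set of $m_k-H$ misses, so

$$\mathbb P(\text{cycle }k\text{ is bad})\le\binom{m_k}Hq^{m_k-H}\le e^{-\beta m_k+H(\beta+\log m_k)}\le e^{-A_k-M/(2\sqrt{\log M})}. \tag{5}$$

*Step II. Good cycles.* We claim that if $k\ge0$ and all cycles up to $k$ are good, then at the end of cycle $k$,

$$D\le\tfrac12(\Lambda^{-k}+e^{-K}). \tag{6}$$

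A good cycle has total mass $N\ge H/n$. In the warm-up, $\theta N\ge cM^{1/3}/\log^2M$. By Lemma B.1(a), every good warm-up cycle ends with $\|\xi\|^2\le CM^{-1/3}$. Moreover, $\sum_{k\ge0}(\theta^{(k)})^2m_k\le CM^{-1/3}$. The same lemma therefore keeps $\|\xi\|\le CM^{-1/6}\le\Delta/2$ from the end of the first cycle through cycle $k$. Parts (b) and (c) of the lemma thus apply from the second cycle on.

The second cycle starts with $\|v\|/\theta\le CM^{1/2}$. If a cycle ends with $\|v\|/\theta\le C\log M$, the next starts with $\|v\|/\theta\le C\Lambda\log M=CM/\log^3M$. Both starting values are smaller than $\rho N/4\ge cM/\log^2M$, where $\rho$ is the constant in Lemma B.1. By Lemma B.1(b) and induction, cycle $k$ ends with

$$\|v\|\le C\theta^{(k)}\log M\le\tfrac12\Lambda^{-k}.$$

If the support vectors span, this proves (6). Otherwise every radius is at least $KM^{2/3}$. Apply Lemma B.1(c) to the last $J_0-1$ warm-up cycles and all later ones. This gives

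$$\|\zeta\|\le\exp\big(-cKM^{1/12}/\log^2M\big)+CK^3e^{-cKM^{2/3}}\le\tfrac12e^{-K},$$

which again proves (6).

*Step III. High probability.* Take $M=\log(K/\delta)$ and $A_k=M$ for all $k$. By (5), all cycles are good with probability at least $1-Ke^{-M}=1-\delta$. In that case (6) gives $D_T\le e^{-K}$. Since $J_0=o(J)$ and $\log\Lambda=(1+o(1))\log M$, the length is $(1+o(1))KM/(\beta\log M)$.

*Step IV. Expected error.* Take $M=K$. Set $A_k=K$ for $k\le0$ and $A_k=K-(k-1)\log\Lambda$ for $k\ge1$.

If the first bad cycle is $k\ge1$, then (6) and Lemma A.1(iv) give

$$D_T\le\Lambda^{-(k-1)}+2T\theta^{(k)}\le3Te^{A_k-K}.$$

If the first bad cycle is $k\le0$, the last bound holds trivially. By (5),

$$\mathbb E[D_T]\le e^{-K}+3KTe^{-K}e^{-K/(2\sqrt{\log K})}\le2e^{-K}.$$

The length is

$$\sum_km_k=\frac1\beta\sum_{k=1}^JA_k+O\Big(J_0K+\frac{JK}{\sqrt{\log K}}\Big)=(1+o(1))\frac{K^2}{2\beta\log K}.$$

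For a prescribed horizon $T$, take the largest integer $K$ whose schedule fits. Then $K=(1+o(1))\sqrt{\beta T\log T}$. Fill the remaining steps with a radius so large that they move the direction by at most $e^{-K}$ in total. ∎

### B.3 Proof of Theorem 6.4

*Part (i).* Lemma A.2(b) gives $\mathbb E[G_{t+1}\mid\mathcal F_t]\ge c\min\{\theta_t,1\}$. Since $0\le G\le2$, we have $e^{-G}\le1-G/3$. Conditioning successively,

$$\mathbb E\exp\Big(-\sum_{t<T}G_{t+1}\Big)\le\exp\Big(-c\sum_{t<T}\min\{\theta_t,1\}\Big)\to0.$$

Hence $\sum_tG_t=\infty$ almost surely.

*Part (ii).* The iterates converge by Lemma A.1(iv). Take $T=\infty$. Choose $t$ with $S_t\le s_0$, and then $m$ with $S_{t+m}\le2c_*\theta_t$. Theorem 5.1 gives $\lim_\tau G_\tau>0$ with positive probability.

*Part (iii).* Fix $m$ with $c_*/m>e^{-am}$. If only finitely many windows $[jm,(j+1)m)$ were steep, then $S_{jm}$ would be at least a positive multiple of $(c_*/m)^j$. This contradicts $S_t=O(e^{-at})$.

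So there are infinitely many disjoint steep windows with $S_t\le s_0$. Each of their events has conditional probability at least $q^m/n$. Almost surely one of them occurs, and then $\lim_\tau G_\tau>0$.

*The upper bound.* Fix $\eta\ge\eta_{\min}$. For $k=4,5,\dots$, let stage $k$ consist of two cycles of length $2^k$ with relative step $\theta=k^22^{-k}$. By Hoeffding's inequality, outside an event of probability $2e^{-c2^k}$ both cycles have mass at least $c2^k$. Suppose this holds and $k$ is large.

By Lemma B.1(a), $\|\xi\|^2\le Ck^42^{-k}$ from the end of the first cycle through the end of stage $k+1$. In particular, the second cycle starts with $\|v\|/\theta\le C2^{k/2}$. By parts (b) and (c), it ends with

$$\|v\|\le Ck^32^{-k},\qquad\|\zeta\|\le e^{-ck^2}+C2^ke^{-c2^k/k^2}\le2^{-k}.$$

Apply (b) and (c) to initial segments of the next two cycles, using only $N\ge0$. This shows that $D_t\le Ck^32^{-k}$ throughout stage $k+1$, where $t=\Theta(2^k)$. Hence $\mathbb E[D_t]=O(\log^3t/t)$. ∎

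### B.4 Proofs of Propositions 6.5 and 6.6

*Proof of Proposition 6.5.* Normalize the coefficients to sum to one and call them $\theta_t$. The output is the direction of $W_T$, where $W_t=\sum_{s<t}\theta_sh_s$ and the weights in $h_s$ are evaluated at $\tilde w_s$. Note that $\|W_T\|\le1$.

By linear independence, we may redefine each $f_j$, $j\in I$, to vanish on the non-support examples. For $l\notin I$, let $f_l$ extract the coefficient of $z_l$. Every functional $\phi\in\{\phi_{jk}\}\cup\{f_l\}_{l\notin I}$ vanishes at $w^\star$. So the directional error is at least $c\,\phi(W_T)$.

Consider a window whose largest coefficient is $\theta_s=\bar\theta>0$. There are two cases.

- If $i_s\in I$, the pairing in Lemma A.2(a) gives some $\phi_{jk}(W_{s+1})\ge\gamma\bar\theta/(2n)$ with conditional probability at least $1/n$. This functional does not decrease while $k$ is omitted.
- If $i_s\notin I$, then $f_{i_s}(W_{s+1})\ge\bar\theta/n$ with conditional probability at least $b/n$. This functional never decreases.

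Steps after the window change either functional by at most $CS_{t+m}$. Thus, for a suitable $c_*$, Theorem 5.1 holds for the final directional error, with no restriction on $S_t$. Steps II and III of Appendix B.1 use only this fact and the initial budget, which is now $S_0=1$. They apply unchanged with $t_0=0$. ∎

*Proof of Proposition 6.6.* Let $\kappa=n\eta/b$. We first show that a cycle of $m$ performed steps has mass $N\ge cm$. In (ii) this is immediate, since a batch is used exactly when $P_t\ge1/n$.

In (i), let $m$ be a multiple of $n/b$, and let $i$ be the heaviest index at the start of an epoch. Suppose the mass collected before $i$ is sampled is at most $1/\kappa$. By Lemma A.1(iv), $w_t$ has then moved by at most $2$, so $i$ still has weight at least $e^{-4}/n$. Every epoch therefore has mass at least $\min\{1/\kappa,e^{-4}/n\}$.

Give cycle $k\ge0$ the relative step $\theta^{(k)}=2^{-k}m^{-2/3}$, with $m$ a large constant. By Lemma B.1(a), $\|\xi\|\le Cm^{-1/6}\le\Delta/2$ at all times after cycle $0$. Cycle $1$ starts with $\|v\|/\theta\le C\sqrt m$, which is less than $\rho N/4$. The same is true of any starting value of order $\log m$. By Lemma B.1(b) and induction, $\|v\|\le C\theta^{(k)}\log m$ throughout each cycle $k\ge2$.

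Since $\zeta=0$, the error after $s$ performed steps is at most $C2^{-s/m}$. This proves (i). In (ii), every hit is performed, so $\mathbb E[D_t]\le C\big(q+(1-q)2^{-1/m}\big)^t$. ∎

### B.5 Useful Lemmas

Define

$$\rho=\min_{v\in V,\ \|v\|=1}\ \max_{j\in I}\langle-v,a_j\rangle.$$

This is positive, because the $a_j$ with $j\in I$ span $V$ and $\sum_{j\in I}\alpha_ja_j=0$.

**Lemma B.1 (One cycle).** Run $m$ steps with radius $R$, relative step $\theta\le1$ and arbitrary batches of total mass $N$. Index the start by $0$ and the end by $m$. Then:

- (a) $\|\xi_m\|^2\le e^{-\gamma\theta N}\|\xi_0\|^2+C\theta^2m$.

If $\|\xi\|\le\Delta/2$ throughout the cycle, then also:

- (b) $\|v_m\|/\theta\le\max\{\|v_0\|/\theta-\rho N/4,\,0\}+C\log(2m)$;
- (c) $\|\zeta_m\|\le e^{-\gamma\theta N/2}\|\zeta_0\|+Cme^{-\gamma\Delta R/2}$.

*Proof.* Consider one step, with batch $B$ and mass $P$. Put $\vartheta=\theta/\langle u,w^\star\rangle\in[\theta,\theta/\gamma]$. By (1),

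$$\xi^+=\frac{\xi+\vartheta\sum_{i\in B}p_ia_i}{1+\vartheta\sum_{i\in B}p_i\gamma_i}, \tag{7}$$

and the denominator is at least $1+\gamma\theta P\ge e^{\gamma\theta P/2}$.

Some $j\in I$ has $\langle\xi,a_j\rangle=\langle v,a_j\rangle\le-\rho\|v\|$. Comparing $p_i$ with $p_j$ gives

$$p_i\le e^{-\gamma Rg_i}\quad\text{whenever}\quad g_i:=\gamma_i-\gamma+\langle\xi,a_i\rangle+\rho\|v\|\ge0. \tag{8}$$

Recall also that $R\theta=\kappa\ge\eta_{\min}$.

(a) By (8), $p_i\langle\xi,a_i\rangle\le\sup_{s\ge0}se^{-\gamma Rs}\le C\theta$ for every $i$. Squaring (7) gives $\|\xi^+\|^2\le e^{-\gamma\theta P}\|\xi\|^2+C\theta^2$. Now iterate.

(c) Support vectors do not contribute to the $\zeta$-component of the numerator in (7). Every other index has $g_i\ge\Delta/2$. Hence $\|\zeta^+\|\le e^{-\gamma\theta P/2}\|\zeta\|+Ce^{-\gamma\Delta R/2}$. Now iterate.

(b) Let $Z=\|v\|/\theta$ and $U=\{i\in I:\langle v,a_i\rangle\le-\rho\|v\|/2\}$. Every $i\notin U$ has $g_i\ge\rho\|v\|/2$, so $p_i\le e^{-cZ}$ by (8). Thus $P_U:=\sum_{i\in B\cap U}p_i\ge P-ne^{-cZ}$.

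If $Z\ge2/(\gamma\rho)$, then $\vartheta\le\rho\|v\|/2$, and

$$\Big\|v+\vartheta\sum_{i\in B\cap U}p_ia_i\Big\|^2\le\|v\|^2-\vartheta\rho\|v\|P_U+\vartheta^2P_U^2\le\big(\|v\|-\vartheta\rho P_U/4\big)^2.$$

Adding the contribution of the indices outside $U$, we obtain

$$Z^+\le Z-\rho P/4+Ce^{-cZ}.$$

For every value of $Z$ we also have $Z^+\le Z+1/\gamma$.

Choose a threshold $\bar Z=O(\log(2m))$ such that $\bar Z\ge2/(\gamma\rho)$ and $Ce^{-c\bar Z}\le1/m$. If $Z\ge\bar Z$ before every step, then $Z_m\le Z_0-\rho N/4+1$. Otherwise, start from the last step before which $Z<\bar Z$ to get $Z_m\le\bar Z+1/\gamma+1$. Either case gives (b). ∎
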